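\documentclass[a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\Osc}{Osc}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{Sample Complexity of Multi-category Classifiers\\ of Bounded Variation under Every Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many examples are needed to learn a $C$-category classifier with margin $\gamma$ on $[0,1]^d$, $d\ge2$, whose component functions have total variation at most $V$. There is no distribution-free estimate, because the fat-shattering dimension of such functions is infinite. We solve the problem for each distribution $\mu$ of the inputs, with no assumption of density or regularity. The answer involves one capacity measure: the largest mass of a set whose $(d-1)$-dimensional Hausdorff content at a given scale is at most $CV/\gamma$. It yields the minimax risk up to constants depending only on $d$, for all $d\ge2$ when the labels are noiseless and for all $d\ge3$ when they are arbitrary. In the noiseless case the nearest neighbour rule is optimal, up to such a constant, for all non-atomic $\mu$ at once. Learning is possible if and only if the non-atomic part of $\mu$ vanishes on every set of finite $(d-1)$-dimensional Hausdorff measure. If $\mu$ is regular of dimension $s>d-1$, the noiseless sample complexity is of order $(CV/\gamma\epsilon)^{s/(s-d+1)}$, so that inputs of lower dimension make the problem harder.
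\end{abstract}

\section{Introduction}

Guarantees for multi-category margin classifiers are usually obtained in two steps. A capacity measure of the classifier is first decomposed into those of its $C$ component classes, and these are then bounded through the fat-shattering dimension \cite{Gue17,MLG19,AK24}. Finiteness of this dimension characterizes distribution-free uniform convergence \cite{ABCH97}, and the corresponding scales and rates have recently been made optimal \cite{AMMSW26,AHMW26}. Musayeva \cite{Mus20} proposed to carry out this program when all that is known of the component functions is that they have bounded variation ($BV$) on a cube of $\mathbb{R}^d$. The assumption is attractive because it limits only the total area of the decision boundary. On the real line it does give distribution-free bounds \cite{BKP97}. For $d\ge2$, Theorems~2 and~4 of \cite{Mus20} state a fat-shattering dimension $O(\epsilon^{-d})$ and a sample complexity growing with the number of classes as $O(C\ln^2C)$.

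These two statements do not hold. The proof of the first bounds an integral of the gradient along a segment by an integral over the whole cube. In dimension $d\ge2$, however, a narrow spike of fixed height has arbitrarily small variation, so every finite set is shattered. (The general decomposition theorem of \cite{Mus20} is not affected.) The question behind that paper therefore remains, and it has to be asked one distribution at a time, as in \cite{BI91}. Under which distributions of the inputs is bounded variation sufficient for learning? How many examples does it take, and how does this number depend on $C$?

Earlier answers concern distributions comparable to, or dominated by, the uniform one. The metric entropy of $BV$ sets for the Lebesgue measure is given in \cite{DN18}. Total variation regression has been analysed on grids \cite{SWT16,HR16} and, in the work closest to ours, for random inputs with a density bounded above and below \cite{HGT22}. There the minimax rate is $n^{-1/d}$ up to logarithms, and the role of spikes is also pointed out. Similar rates hold for classification with a bounded density and a boundary of box dimension $d-1$ \cite{SN06}. Bounds valid for general distributions are known for nearest neighbours \cite{CD14} and under average smoothness \cite{AGK20}, but they measure the regularity of the target relative to the distribution. To our knowledge, no matching bounds for $BV$ classes were available under general distributions.

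We give such bounds for every distribution $\mu$. Suppose for the moment that $\mu$ has no atoms, and put $S=CV/\gamma$, where $V$ bounds the variation and $\gamma$ is the margin. Let $\Gamma(S,r)$ be the largest mass that can be covered by sets of diameter at most $r$ whose diameters, raised to the power $d-1$, sum to at most $S$. We prove that the minimax risk with $n$ noiseless examples is of order
\[
R(S,n)=\inf_{r>0}\Big\{\Gamma(S,r)+\frac{S}{nr^{d-1}}\Big\}.
\]
This order is attained by the nearest neighbour rule, which uses none of $\mu$, $V$ and $\gamma$. With arbitrary labels and $d\ge3$, the minimax excess risk is of order $\sup_{j\ge0}2^{-j}R(2^jS,n/(j+1))$, and so is the error of estimating all margin risks simultaneously. The constants depend only on $d$. Atoms contribute an explicit additive term. In the plane, the second formula is proved up to a logarithmic factor.

Two consequences answer the questions above. First, for every $d\ge2$, learning is possible exactly when the non-atomic part of $\mu$ gives no mass to sets of finite $(d-1)$-dimensional Hausdorff measure. In particular it is impossible for non-atomic data lying on a proper submanifold. Second, the sample complexity grows at least as $C^d$ for every non-atomic $\mu$, and every exponent in $[d,\infty)$ occurs.

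The proofs draw on several known ideas. The use of sets that are half filled by a level set comes from Gustin's boxing inequality \cite{Gus60}, and Lemma~\ref{lem:osc} adapts the trace inequality of Meyers and Ziemer \cite{MZ77} to arcs of the Hilbert curve. The treatment of nearest neighbours uses Stone's counting argument \cite{Sto77}. The estimation error is split by the atomic decomposition of a martingale \cite{Her74}. The lower bounds use Assouad's method and sparse priors in the manner of \cite{DJ94}. The class of measures in our criterion, and its description by Hausdorff contents, also occur in the study of the divergence of continuous vector fields \cite{Pon13}.

Section~\ref{sec:prelim} sets up the problem and the capacity measure. Section~\ref{sec:lower} proves the lower bounds. Sections~\ref{sec:nn} and~\ref{sec:uc} prove the upper bounds for noiseless and for arbitrary labels. Section~\ref{sec:sc} combines them into the main results, Theorems~\ref{thm:main} and~\ref{thm:criterion}, and Section~\ref{sec:conc} concludes. The appendices treat estimation without knowledge of $\mu$, and the optimality of our estimator in the plane.

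\section{Preliminaries}\label{sec:prelim}

Let $d\ge2$, $C\ge2$, $\X=[0,1]^d$ and $\Y=\{1,\dots,C\}$. The pair $(X,Y)$ has law $P$ on $\X\times\Y$, and $\mu$ is the law of $X$. A sample consists of $n$ independent copies $(X_i,Y_i)$. The letters $K$ and $c$ denote positive constants that depend only on $d$ and may change from line to line, and $a\asymp b$ means $cb\le a\le Kb$. The Lebesgue measure of a set $A$ is $|A|$.

Fix $0<4\gamma\le M\le V$ and put
\[
S=CV/\gamma .
\]
Let $\G_0$ be the set of Lipschitz functions from $\X$ to $[0,M]$ whose variation, the integral of the Euclidean norm of the gradient, is at most $V$. Let $\G=\G_0^C$. The Lipschitz constant is unrestricted. It serves to give the functions pointwise values when $\mu$ is singular; see Remark~\ref{rem:bv}. As in \cite{Mus20}, the margin function of $g\in\G$ and the truncated hinge loss are
\[
f_g(x,y)=\tfrac12\Big(g_y(x)-\max_{k\ne y}g_k(x)\Big),\qquad \phi_\gamma(t)=\min\{1,\max\{0,1-t/\gamma\}\}.
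\]
The margin risk is $L_\gamma(g)=\E\,\phi_\gamma(f_g(X,Y))$, its empirical version is $L_{\gamma,n}(g)$, and $L^*_\gamma=\inf_{g\in\G}L_\gamma(g)$. The risk of $h:\X\to\Y$ is $L(h)=P(h(X)\ne Y)$. We study
\begin{align*}
\cE^0_n&=\inf_{\hat h}\ \sup_{P:\,L_\gamma^*=0}\E L(\hat h) &&\text{(noiseless labels)},\\
\cE_n&=\inf_{\hat h}\ \sup_{P}\big(\E L(\hat h)-L^*_\gamma\big) &&\text{(arbitrary labels)},\\
\cD_n&=\inf_{\hat L}\ \sup_{P}\ \E\sup_{g\in\G}|\hat L(g)-L_\gamma(g)| &&\text{(uniform estimation)}.
\end{align*}
Here $P$ ranges over the laws with marginal $\mu$. The classifier $\hat h$ and the estimator $\hat L$ are computed from the sample; they may be randomized and may depend on $\mu$. Since $\G$ is separable in the uniform norm, we can nearly minimize $\hat L$ over a countable dense subset and predict by the largest component. This gives
\begin{equation}\label{eq:order}
\cE^0_n\le\cE_n\le2\cD_n .
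\end{equation}

To $g\in\G$ we associate $u=u^g:\X\to[0,1]^C$, defined by $u_k(x)=1-\phi_\gamma(f_g(x,k))$. At each point at most one $u_k$ is non-zero. Almost everywhere, $\nabla u_k=0$ on $\{u_k=0\}$, and $|\nabla u_k|\le(2\gamma)^{-1}\sum_l|\nabla g_l|$. Hence
\begin{equation}\label{eq:u}
L_\gamma(g)=1-\E\,u_Y(X),\qquad \|u(x)\|_1\le1,\qquad \sum_{k}\int_\X|\nabla u_k|\le \frac S2 .
\end{equation}

Let $\Per(F;O)$ be the perimeter of a Borel set $F$ in an open set $O$. We use two standard facts \cite[Chapter~3]{AFP00}. The coarea formula states that $\int_O|\nabla f|=\int_{\mathbb R}\Per(\{f>\tau\};O)\,d\tau$ for Lipschitz $f$. The Poincar\'e inequality implies
\begin{equation}\label{eq:iso}
\min\{|O\cap F|,|O\setminus F|\}=\inf_{z\in\mathbb R}\int_O|\mathbf 1_F-z|\le K\rho\,\Per(F;O)
\end{equation}
when $O$ is a ball of radius $\rho$, or the open box formed by two cubes of side $\rho$ with a common face. We also use the $5r$-covering lemma: a family of balls of bounded radii has a countable disjoint subfamily such that each ball of the family lies in the fivefold enlargement of a selected one.

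We now define the capacity measure. Let $p_x=\mu(\{x\})$, let $\mu_c$ be the restriction of $\mu$ to the complement of its atoms, and let $m_c=\mu_c(\X)$. Diameters are taken in the maximum norm. The \emph{cost} of a set $A\subseteq\X$ is $(\diam A)^{d-1}$, which is at most $1$. The cost of a family is the sum of the costs of its members. For $T,r>0$, set
\[
\Gamma(T,r)=\sup\Big\{\mu_c\Big(\bigcup_iA_i\Big):\ A_i\subseteq\X\text{ Borel},\ \diam A_i\le r,\ \sum_i(\diam A_i)^{d-1}\le T\Big\}.
\]
Finite and countable families give the same supremum. For real $N>0$, set
\[
R(T,N)=\inf_{r>0}\Big\{\Gamma(T,r)+\frac{T}{Nr^{d-1}}\Big\},\qquad
R^*(T,N)=\sup_{j=0,1,2,\dots}2^{-j}R\Big(2^jT,\frac{N}{j+1}\Big).
\]
The atoms enter through
\[
A_n^0=\sum_xp_x(1-p_x)^n,\qquad A_n=\sum_x\min\big\{p_x,\sqrt{p_x/n}\big\}.
\]

\begin{lemma}\label{lem:basic}
Let $T\ge2$, $T'>0$ and $\kappa\ge1$, and let $l$ be a positive integer. Then:
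\begin{itemize}
\item[(a)] $\Gamma(T',r)\le(1+2T'/T)\,\Gamma(T,r)$ and $\Gamma(T,lr)\le3l\,\Gamma(T,r)$;
\item[(b)] $R(T,N/\kappa)\le6\kappa^{1/d}R(T,N)$, and the same holds for $R^*$;
\item[(c)] $\min\{m_c,\sqrt{m_c/N}\}\le R(T,N)\le R^*(T,N)\le m_c$, and $R(T,n)+A_n\ge n^{-1/2}$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) A finite family of cost at most $T'$ can be divided into groups of cost at most $T$, all but one of cost at least $T/2$. This proves the first inequality. A set of diameter $\delta$ can be cut into $l^d$ sets of diameter at most $\delta/l$, so $\Gamma(T,lr)\le\Gamma(lT,r)\le3l\,\Gamma(T,r)$.

(b) In the infimum defining $R(T,N/\kappa)$, use the scale $lr$ with $l=\lceil\kappa^{1/d}\rceil$, and apply (a).

(c) The upper bound follows by letting $r\to\infty$. For $r\ge1$ we have $\Gamma(T,r)=m_c$. For $r<1$, (a) gives $\Gamma(T,r)\ge m_cr/6$, and $m_cr/6+2/(Nr)\ge\sqrt{m_c/N}$. The last claim follows because $p\mapsto\min\{p,\sqrt{p/n}\}$ is subadditive.
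\end{proof}

\section{Fat-shattering Dimension of Sets of BV Space and Lower Bounds}\label{sec:lower}

The spike $\zeta_{a,\rho}(x)=\max\{0,1-|x-a|/\rho\}$ has variation at most $K\rho^{d-1}$, which tends to zero with $\rho$. This rules out any distribution-free estimate based on the empirical margin risk.

\begin{proposition}\label{prop:fat}
For $\epsilon\le M/2$, every finite subset of $\X$ is $\epsilon$-shattered by $\G_0$. If $\mu$ has no atoms, then $\sup_{g\in\G}(L_\gamma(g)-L_{\gamma,n}(g))=1$ almost surely, for every $n$.
\end{proposition}
\begin{proof}
Sums of narrow spikes of height $M$ realize every pattern of values $0$ and $M$ on a finite set. For the second claim, the $X_i$ are almost surely distinct. Take $g_k=2\gamma\sum_{i:Y_i=k}\zeta_{X_i,\rho}$. For small $\rho$ we have $g\in\G$ and $L_{\gamma,n}(g)=0$, while $L_\gamma(g)\to1$ as $\rho\to0$.
\end{proof}

To bound the risk of arbitrary learners from below, we place random labels on small cubes. Dyadic cubes are taken half-open, and closed along the upper faces of $\X$, so that each generation partitions $\X$. Put
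\[
B=\frac{V}{16d\gamma},\qquad\text{so that}\quad B\ge\frac1{4d}\quad\text{and}\quad S=16dCB .
\]

\begin{lemma}\label{lem:realize}
Let $\Q_2,\dots,\Q_C$ be finite families of dyadic cubes, all the cubes being disjoint and each family having cost at most $B$. Let $h:\X\to\Y$ equal $k$ on the cubes of $\Q_k$ and $1$ elsewhere, except on a countable set where it is arbitrary. Then $L^*_\gamma\le L(h)$ for every $P$.
\end{lemma}
\begin{proof}
By dominated convergence we may assume that the exceptional set is finite. The indicator of a cube of side $\ell$ is the pointwise limit, as $\rho\to0$, of products of $d$ trapezoidal functions, the product having variation at most $2d(\ell+2\rho)^{d-1}$. For $k\ge2$, take the maximum of these products over $\Q_k$. Then, for each exceptional point $a$, take the maximum with $\zeta_{a,\rho}$ if $h(a)=k$, and the minimum with $1-\zeta_{a,\rho}$ otherwise. The resulting Lipschitz function $\chi_k:\X\to[0,1]$ converges pointwise to $\mathbf 1_{\{h=k\}}$. Variation is subadditive under maxima and minima, so that of $\chi_k$ is at most $V/(8\gamma)+o(1)$.

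For small $\rho$, the function $g=(2\gamma,4\gamma\chi_2,\dots,4\gamma\chi_C)$ thus belongs to $\G$. Moreover $\phi_\gamma(f_g(x,y))\to\mathbf 1_{\{y\ne h(x)\}}$ for all $(x,y)$, so $L_\gamma(g)\to L(h)$.
\end{proof}

\begin{lemma}\label{lem:cubes}
Let $j\ge0$ and $N>0$. There are finite families $\Q_2,\dots,\Q_C$ of dyadic cubes, all the cubes being disjoint, with the following properties. Each cube has cost at most $B/2$ and $\mu_c$-mass at most $1/N$. Each family has cost at most $2^jB$. The total $\mu_c$-mass of the cubes is at least $cR(2^jS,N)$.
\end{lemma}
\begin{proof}
Let $T=2^jS$ and $\epsilon=R(T,N)$, which we may assume positive. Define $r$ by $T/(Nr^{d-1})=\epsilon/2$. Then $\Gamma(T,r)\ge\epsilon/2$. So there is a finite family of sets with diameters in $(0,r]$ and cost at most $T$ that covers a mass at least $\epsilon/4$. Cover each set, of diameter $\delta$ say, by at most $K$ dyadic cubes with side in $(\delta/(16d),\delta/(8d)]$, and keep the maximal cubes. We obtain disjoint cubes of side at most $r$, of individual cost at most $1/(8d)\le B/2$, of total cost at most $KT$, and of total mass $m\ge\epsilon/4$.

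Replace each cube $Q$ with $\mu_c(Q)>1/N$ by its maximal dyadic subcubes of mass at most $1/N$. These cover $Q$ because $\mu_c$ has no atoms. Their parents have mass greater than $1/N$, so each generation contains at most $2^dN\mu_c(Q)$ of them. Their cost is therefore at most
\[
2^dN\mu_c(Q)\sum_{i\ge1}(2^{-i}r)^{d-1}\le2^{d+1}T\mu_c(Q)/\epsilon .
\]
The new family has cost at most $KTm/\epsilon$. Keep a finite subfamily of mass at least $m/2$. Divide it into groups of cost at most $2^jB$, all but one of cost at least $2^jB/2$. Since $T=16dC\,2^jB$ and $m\ge\epsilon/4$, there are at most $KCm/\epsilon$ groups. The $C-1$ heaviest ones, or all of them if there are fewer, have total mass at least $c\epsilon$.
\end{proof}

\begin{theorem}\label{thm:lower}
For every $\mu$ and every $n\ge1$,
\[
\cE_n^0\ge c\big(R(S,n)+A^0_n\big),\qquad \cE_n\ge c\big(R^*(S,n)+A_n\big).
\]
\end{theorem}
\begin{proof}
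In each step we choose $P$ at random and bound the average risk of an arbitrary learner.

1) \emph{Noiseless labels.} Apply Lemma~\ref{lem:cubes} with $j=0$ and $N=2n$. Independently and with equal probabilities, label each cube of $\Q_k$ by $1$ or $k$, and each atom by $1$ or $2$. An atom keeps its own label. Any other point gets the label of its cube, or $1$ if it is in none. By Lemma~\ref{lem:realize}, $L^*_\gamma=0$. A random label that is not observed is guessed wrongly with probability at least $1/2$. Therefore
\[
\cE^0_n\ge\tfrac12\sum_Q\mu_c(Q)(1-\mu_c(Q))^n+\tfrac12A_n^0\ge cR(S,2n)+\tfrac12A_n^0,
\]
and $R(S,2n)\ge R(S,n)/2$.

2) \emph{Arbitrary labels, non-atomic part.} Fix $j\ge0$, apply Lemma~\ref{lem:cubes} with $N=8n/(j+1)$, and let $m$ be the total mass of the cubes. Declare each cube \emph{active} with probability $\pi=2^{-j-2}$, independently. Let $x$ be a non-atom in a cube of $\Q_k$. If the cube is active, the label at $x$ is $k$. Otherwise it is $k$ with probability $1/4$ and $1$ with probability $3/4$. Everywhere else the label is $1$.

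The \emph{gain} of a classifier is the risk of the constant classifier $1$ minus its own risk. Predicting $k$ at a point $x$ as above gains $1$ per unit of mass if the cube is active, and $-1/2$ if it is not. No other prediction, at any point, has a positive gain.

Let $n_Q$ be the number of sample points in $Q$ that are not atoms. If $2n_Q\le j$, the posterior odds that $Q$ is active are at most $4^{n_Q}\pi/(1-\pi)\le1/3$. The conditional expected gain of the learner on $Q$ is then at most $0$. The event $2n_Q\ge j+1$ is independent of the activations, and has probability at most $1/4$ by Markov's inequality. So the expected gain of the learner is at most $\pi m/4$.

Now define a classifier $h$. For each $k$ such that the active cubes of $\Q_k$ have total cost at most $B$, let $h=k$ on the non-atoms of those cubes. Let $h=1$ elsewhere. By Lemma~\ref{lem:realize}, $L_\gamma^*\le L(h)$. Given that a cube is active, the other active cubes of its family have expected cost at most $\pi2^jB=B/4$. Its own cost is at most $B/2$, so $h$ uses it with conditional probability at least $1/2$. The expected gain of $h$ is thus at least $\pi m/2$, and
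\[
\cE_n\ge\pi m/4\ge c\,2^{-j}R\big(2^jS,n/(j+1)\big).
\]
Taking the supremum over $j$ gives $\cE_n\ge cR^*(S,n)$.

3) \emph{Arbitrary labels, atoms.} Label all non-atoms by $1$. At an atom $x$, give the labels $1$ and $2$ the probabilities $(1\pm\sigma_x\beta_x)/2$. Here the $\sigma_x$ are independent uniform signs and $\beta_x=\frac14\min\{1,(np_x)^{-1/2}\}$. By Lemma~\ref{lem:realize}, $L^*_\gamma$ is at most the Bayes risk. Changing $\sigma_x$ changes the law of the sample by at most $3np_x\beta_x^2\le3/16$ in Kullback--Leibler divergence, hence by at most $1/2$ in total variation. So the learner misses the Bayes label at $x$ with probability at least $1/4$, and it then loses at least $p_x\beta_x$. Thus $\cE_n\ge A_n/16$.
\end{proof}

\section{Risk of the Nearest Neighbour Rule via Hausdorff Content}\label{sec:nn}

Let $\hat h_{\rm NN}$ be the following rule. At a point that is not an atom of $\mu$, it returns the label of a Euclidean nearest neighbour among the sample points that are not atoms. At an atom, it returns a label observed at that atom. Ties, and cases where no such sample point exists, are resolved arbitrarily. When $\mu$ has no atoms this is the ordinary nearest neighbour rule.

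\begin{theorem}\label{thm:nn}
If $L^*_\gamma=0$, then $\E L(\hat h_{\rm NN})\le KR(S,n)+A^0_n$.
\end{theorem}
\begin{proof}
Fix $r,\delta>0$ and $g\in\G$ with $L_\gamma(g)\le\delta$. Extend $u=u^g$ by reflections to the cube $O=(-d,d+1)^d$. By \eqref{eq:u} and the coarea formula, there is $\tau\in(0,1/2)$ such that the disjoint open sets $F_k=\{u_k>\tau\}$ satisfy $\sum_k\Per(F_k;O)\le KS$. By Markov's inequality, $P(X\notin F_Y)\le2\delta$.

Consider open Euclidean balls with centre in $\X$ and radius at most $\sqrt d$. Call such a ball \emph{balanced} if some $F_k$ fills exactly half of its volume. By \eqref{eq:iso}, the radii $\rho_i$ of any disjoint family of balanced balls satisfy
\begin{equation}\label{eq:balanced}
\sum_i\rho_i^{d-1}\le KS .
\end{equation}

1) \emph{Small balanced balls cover little mass.} Apply the $5r$-covering lemma to the balanced balls of radius at most $r$. Let $Z$ be the union of the closed fivefold enlargements of the selected balls. It contains the closure of every balanced ball of radius at most $r$. By \eqref{eq:balanced} and Lemma~\ref{lem:basic}(a),
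\[
\mu_c(Z)\le\Gamma(KS,10r)\le K\Gamma(S,r).
\]

2) \emph{Large balanced balls are pierced by few points.} Among the balanced balls of radius greater than $r$ that are disjoint from those already chosen, choose one whose radius is at most twice the infimum, and repeat. By \eqref{eq:balanced} this stops after at most $KS/r^{d-1}$ steps. Take any balanced ball of radius greater than $r$, and let $a$ and $\rho$ be the centre and radius of the first chosen ball that it meets. Its own radius is at least $\rho/2$, so it contains a ball of radius $\rho/2$ centred within $3\rho/2$ of $a$. It therefore contains a point of a fixed $\rho/4$-net of the ball of centre $a$ and radius $2\rho$. The union $\mathcal N$ of these nets has at most $KS/r^{d-1}$ points, and it meets every balanced ball of radius greater than $r$.

3) \emph{An error produces an empty balanced ball.} Let $(X_0,Y_0)$ be the test pair. Outside an event of probability at most $2(n+1)\delta$, we have $X_i\in F_{Y_i}$ for all $0\le i\le n$. Assume this. An error at an atom then requires that the atom is absent from the sample, which has probability $A_n^0$. The probability that $X_0$ is the only non-atom among $X_0,\dots,X_n$ is
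\[
m_c(1-m_c)^n\le\min\{m_c,1/n\}\le R(S,n),
\]
by Lemma~\ref{lem:basic}(c). From now on we disregard the points that are atoms. The others are almost surely distinct.

Suppose that a nearest neighbour $X'$ of $X_0$ has a label $Y'\ne Y_0$. Grow a ball centred at $X_0$ until its radius is $|X_0-X'|$. Then move its centre along the segment to $X'$, keeping $X'$ on its boundary. The first of these balls lie in $F_{Y_0}$ and the last ones lie in $F_{Y'}$. By continuity, one of them is balanced. Its closure contains $X_0$ or $X'$, and it lies in the open ball of centre $X_0$ and radius $|X_0-X'|$. So one of the following holds:
\begin{itemize}
\item[(i)] $X_0\in Z$;
\item[(ii)] a nearest neighbour of $X_0$ belongs to $Z$;
\item[(iii)] some $z\in\mathcal N$ is strictly closer to $X_0$ than every sample point is.
\end{itemize}

4) \emph{Counting.} Two points that both have $X_l$ as a nearest neighbour among the $n+1$ points subtend an angle of at least $60^\circ$ at $X_l$. So there are at most $K$ of them for each $l$. By exchangeability, (ii) has probability at most $K\mu_c(Z)$. For the same reason, given $z$, at most $K$ of the points are strictly closer to $z$ than to all the other points. So (iii) has probability at most $K\,\#\mathcal N/(n+1)$. Altogether,
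\[
\E L(\hat h_{\rm NN})\le K\Big(\Gamma(S,r)+\frac{S}{nr^{d-1}}\Big)+R(S,n)+A_n^0+2(n+1)\delta .
\]
Let $\delta\to0$ and take the infimum over $r$.
\end{proof}

\section{Uniform Convergence via the Hilbert Curve}\label{sec:uc}

By Proposition~\ref{prop:fat}, the empirical margin risk has to be replaced by another estimator. We spread each observed label over a cell of mass $1/n$. For a general $\mu$, cubes cannot be given equal masses, so our cells are arcs of a space-filling curve.

The $d$-dimensional Hilbert curve \cite{But69,HO16} is a continuous map $H:[0,1]\to\X$ with the following property. For each $l\ge0$, the intervals $[i2^{-dl},(i+1)2^{-dl}]$, $0\le i<2^{dl}$, are mapped onto the $2^{dl}$ closed dyadic cubes of side $2^{-l}$, and consecutive intervals are mapped onto cubes with a common $(d-1)$-dimensional face. It follows that $H$ carries Lebesgue measure to Lebesgue measure, and that $\diam H(J)\le4|J|^{1/d}$ for every interval $J$. Let $O_J$ be the interior of $H(\bar J)$. Intervals with disjoint interiors have images that meet in a null set, so their sets $O_J$ are disjoint.

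We lift $X$ to a variable $U\in[0,2]$. If $X$ is not an atom, let $U=\min H^{-1}(\{X\})$. To the atoms $x$ assign disjoint intervals $J_x\subset(1,2]$ of lengths $p_x$, and if $X=x$ draw $U$ uniformly from $J_x$. Extend $H$ by the value $x$ on $J_x$. Then $X=H(U)$, and the law $\nu$ of $U$ has no atoms. The image under $H$ of the restriction of $\nu$ to $[0,1]$ is $\mu_c$. For $g\in\G$ we write $v=u^g\circ H$.

\subsection{Oscillation on Arcs}

Let $\I$ be a countable family of non-degenerate subintervals of $[0,1]$ with disjoint interiors. Write $\bar v_I=|I|^{-1}\int_Iv(t)\,dt$ and
\[
\Osc(\I)=\sup_{g\in\G}\sum_{I\in\I}\int_I\|v-\bar v_I\|_1\,d\nu .
\]
Call an open interval $J\subset[0,1]$ \emph{$\lambda$-dense} if $\nu(J)>\lambda|J|^{1-1/d}$. We shall use the following covering property of the line: a cover of a compact set by open intervals has a finite subcover that is the union of two disjoint families.

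\begin{lemma}\label{lem:osc}
Let $\lambda>0$, and let $D$ be the union of the $\lambda$-dense intervals contained in members of $\I$. Then $\Osc(\I)\le K\lambda S+2\nu(D)$.
\end{lemma}
\begin{proof}
We first show that, for a Borel set $F\subseteq\X$ and an interval $J\subseteq[0,1]$,
\begin{equation}\label{eq:arc}
|J\cap H^{-1}(F)|=|J|/2\quad\Longrightarrow\quad |J|^{1-1/d}\le K\Per(F;O_J).
\end{equation}
Let $l$ be the least integer with $2^{-dl}\le|J|/8$. There are at most $2^{d+3}$ intervals of generation $l$ in $\bar J$, and they cover all of $J$ except a length at most $|J|/4$. Their images form a chain of cubes joined along faces. Let $O\subseteq O_J$ be the interior of its union. Both $F$ and its complement have volume at least $|J|/4$ in $O$. Apply \eqref{eq:iso} to each pair of consecutive cubes, and compare the optimal constants $z$ on the cube shared by two consecutive pairs. This gives $|J|/4\le\inf_z\int_O|\mathbf 1_F-z|\le K2^{-l}\Per(F;O)$, which proves \eqref{eq:arc}.

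Fix $g\in\G$, $I\in\I$ and $k\in\Y$, and let $z$ be a median of $v_k$ on $I$ for the Lebesgue measure. Let $\nu'$ be any measure on $I$ with $\nu'(J)\le\lambda|J|^{1-1/d}$ for all intervals $J\subseteq I$. For $\tau>z$, let $E$ be the set of interior points of $I$ at which $v_k>\tau$. It is open, and $|E|\le|I|/2$. By continuity, each point of $E$ lies in an open interval $J\subseteq I$ with $|J\cap E|=|J|/2$. The covering property, applied to compact subsets of $E$, and \eqref{eq:arc} give
\[
\nu'(E)\le K\lambda\Per(\{u_k>\tau\};O_I).
\]
The same argument applies to $\{v_k<\tau\}$ for $\tau<z$. Integrating in $\tau$ and using the coarea formula,
\begin{equation}\label{eq:trace}
\int_I|v_k-z|\,d\nu'\le K\lambda\int_{O_I}|\nabla u_k| .
\end{equation}

The restriction of $\nu$ to $I\setminus D$ is such a measure $\nu'$. So is the uniform measure on $I$ with the same total mass. Applying \eqref{eq:trace} to the latter bounds $\nu(I\setminus D)\,|\bar v_{I,k}-z|$. Hence
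\[
\int_{I\setminus D}|v_k-\bar v_{I,k}|\,d\nu\le K\lambda\int_{O_I}|\nabla u_k| .
\]
Sum over $k$ and $I$, using \eqref{eq:u} and the disjointness of the sets $O_I$. On $D$, use $\|v-\bar v_I\|_1\le2$.
\end{proof}

Let $D(\lambda,p)$ be the union of all $\lambda$-dense intervals of $\nu$-mass at most $p$.

\begin{lemma}\label{lem:dense}
Let $T\ge2$, let $\epsilon>0$ satisfy $\epsilon\ge R(T,N)$, and put $\lambda=2\cdot4^d\epsilon/T$. Then $\nu(D(\lambda,1/N))\le8\epsilon$.
\end{lemma}
\begin{proof}
Choose $r$ with $\Gamma(T,r)+T/(Nr^{d-1})\le2\epsilon$. If $J$ is $\lambda$-dense and $\nu(J)\le1/N$, then the cost of $H(\bar J)$ is at most
\[
4^{d-1}|J|^{1-1/d}\le\frac{T\nu(J)}{8\epsilon}\le r^{d-1}.
\]
Take finitely many disjoint intervals of this kind, of total mass $m$. Their images have diameters at most $r$ and total cost at most $Tm/(8\epsilon)$, and they cover a $\mu_c$-mass at least $m$. By Lemma~\ref{lem:basic}(a), $m\le(1+m/(4\epsilon))\,2\epsilon$, that is, $m\le4\epsilon$. The covering property completes the proof.
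\end{proof}

In particular, the two lemmas give
\begin{equation}\label{eq:oscR}
\Osc(\I)\le KR(S,N)\qquad\text{if }\nu(I)\le1/N\text{ for all }I\in\I .
\end{equation}

\subsection{Decomposition of the Estimation Error}

The estimation error will be the integral of $v$ against a bounded function $w$. An expansion of $w$ by scales would spend the variation budget $S$ once for each scale. We decompose $w$ according to the size of its local means instead.

Assume that $m_c>0$. Cut $[0,1]$, the \emph{root}, into two intervals of equal $\nu$-mass, cut each of these in the same way, and so on. Call all these intervals \emph{nodes}. Let $w:[0,1]\to[-3,3]^C$ be measurable, and let $w_I$ be its $\nu$-mean on $I$. A node is \emph{$i$-large} if one of its two halves $I'$ has $\|w_{I'}\|_\infty>3\cdot2^{-i}$. Let $\I_i$ be the family of maximal $i$-large nodes.

\begin{lemma}\label{lem:decomp}
For every $g\in\G$,
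\[
\Big|\int_0^1\langle v,w\rangle\,d\nu\Big|\le\Big\|\int_0^1w\,d\nu\Big\|_\infty+12\sum_{i\ge1}2^{-i}\Osc(\I_i).
\]
\end{lemma}
\begin{proof}
Let $w^{(i)}$ equal $w_I$ on each $I\in\I_i$, and $w$ elsewhere. Then $w^{(0)}=w$. If the root is $i$-large, $w^{(i)}$ is the constant $w_{[0,1]}$. Otherwise $\|w^{(i)}\|_\infty\le3\cdot2^{-i}$ almost everywhere. On a member of $\I_i$ this holds because its parent is not $i$-large, and elsewhere it follows from martingale convergence. In both cases $\|w^{(i)}-w_{[0,1]}\|_\infty\le6\cdot2^{-i}$. Thus
\[
w=w_{[0,1]}+\sum_{i\ge1}\big(w^{(i-1)}-w^{(i)}\big).
\]
Every member of $\I_{i-1}$ lies in a member of $\I_i$. So the $i$-th difference vanishes outside the members of $\I_i$ and has mean zero on each of them. It is zero if the root is $(i-1)$-large. Otherwise it is bounded by $12\cdot2^{-i}$, because $w^{(i)}$ is obtained by averaging $w^{(i-1)}$. When integrating it against $v$, we may subtract $\bar v_I$ from $v$ on each $I\in\I_i$, which gives the $i$-th term of the bound. For the constant term, use $\|v\|_1\le1$.
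\end{proof}

\subsection{Uniform Deviation}

Cut $[0,2]$ into consecutive intervals $I_1,\dots,I_n$ of $\nu$-mass $1/n$, called \emph{blocks}. Lift the sample points to $U_1,\dots,U_n$. Draw an independent Poisson variable $\Pi$ of mean $n/2$, and keep the first $\min\{\Pi,n\}$ observations. Let $e_1,\dots,e_C$ be the standard basis of $\mathbb R^C$, and let $q=1-e^{-1/2}>1/3$. Set $W_b=e_{Y_i}/q$ if $U_i$ is the first kept point in $I_b$, and $W_b=0$ if there is none. Our estimator is
\[
\hat L_n(g)=1-\sum_{b=1}^n\Big\langle W_b,\int_{I_b}v\,d\nu\Big\rangle .
\]
It depends on $\mu$, and has no parameter to be tuned to $V$.

\begin{theorem}\label{thm:uc}
For every $P$ with marginal $\mu$,
\[
\E\sup_{g\in\G}|\hat L_n(g)-L_\gamma(g)|\le K\Big(A_n+\sum_{i\ge0}2^{-i}R^*(S,4^{-i}n)\Big).
\]
\end{theorem}
\begin{proof}
1) \emph{Independence.} Extend the sample, and keep $\Pi$ observations even when $\Pi>n$. This event has probability at most $2/n$. So the expected error changes by at most $K/n$, which is admissible by Lemma~\ref{lem:basic}(c). The vectors $W_b$ are now independent. With $\eta(t)=\E[e_Y\mid U=t]$, we have $\E W_b=n\int_{I_b}\eta\,d\nu$. Define $w=W_b-\eta$ on $I_b$. Then $\|w\|_\infty\le3$ and
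\[
L_\gamma(g)-\hat L_n(g)=\int_0^2\langle v,w\rangle\,d\nu .
\]

2) \emph{Local means.} We claim that, for every interval $I$ of mass $p$ and every $\theta>0$,
\begin{equation}\label{eq:tail}
\Pr\Big(\Big\|\int_Iw\,d\nu\Big\|_\infty>\theta p\Big)\le100\,e^{-np\theta^2/72}.
\end{equation}
This is trivial unless $\theta<3$ and $np\theta^2\ge18^2$. The interval consists of at most $np$ whole blocks and parts of two others. So $n\|\int_Iw\,d\nu\|_\infty\le6+\Sigma$, where $\Sigma=\|\sum_{I_b\subseteq I}(W_b-\E W_b)\|_2$. Since $\|W_b\|_2\le3$, we have $\E\Sigma\le3\sqrt{np}$, and hence $6+\E\Sigma\le np\theta/2$. Changing one $W_b$ changes $\Sigma$ by at most $6$. The bounded differences inequality gives \eqref{eq:tail}. Note that $C$ does not appear.

It follows that $\E\|\int_Iw\,d\nu\|_\infty\le K\min\{p,\sqrt{p/n}\}$. As $v$ is constant on each $J_x$, the atoms contribute at most $KA_n$ to the expected error. We may now assume that $m_c>0$ and apply Lemma~\ref{lem:decomp}. Its first term has expectation at most $KR(S,n)$, by Lemma~\ref{lem:basic}(c).

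3) \emph{Large nodes rarely contain dense intervals.} Fix $i\ge1$ and put $N=4^{-i}n/32$. By \eqref{eq:tail}, a node of mass $p$ is $i$-large with probability at most $200e^{-2Np}$. The masses of the nodes containing a given point form a geometric sequence of ratio $2$. So, for $\nu$-almost every $t\in[0,1]$ and every integer $j\ge0$,
\begin{equation}\label{eq:stop}
\Pr\big(t\text{ lies in a member of }\I_i\text{ of mass greater than }j/N\big)\le K4^{-j}.
\end{equation}
Let $\epsilon=R^*(S,N)$ and $\lambda=2\cdot4^d\epsilon/S$. By definition, $2^j\epsilon\ge R(2^jS,N/(j+1))$ for every $j$. Lemma~\ref{lem:dense} therefore applies with the same $\lambda$ for all $j$, and gives
\begin{equation}\label{eq:densej}
\nu\big(D(\lambda,(j+1)/N)\big)\le8\cdot2^j\epsilon .
\end{equation}
Let $D$ be the random set that Lemma~\ref{lem:osc} associates with $\I_i$ and $\lambda$. If $t\in D$ and the member of $\I_i$ containing $t$ has mass in $(j/N,(j+1)/N]$, then $t$ belongs to the deterministic set $D(\lambda,(j+1)/N)$. By \eqref{eq:stop}, \eqref{eq:densej} and Fubini's theorem,
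\[
\E\,\nu(D)\le K\sum_{j\ge0}4^{-j}2^j\epsilon\le K\epsilon .
\]
Lemma~\ref{lem:osc} and Lemma~\ref{lem:basic}(b) now give $\E\Osc(\I_i)\le K\epsilon\le KR^*(S,4^{-i}n)$. Substituting this in Lemma~\ref{lem:decomp} proves the theorem.
\end{proof}

\section{Learnability and Sample Complexity Estimates}\label{sec:sc}

\subsection{Minimax Risk}

The bounds of the last three sections match.

\begin{theorem}\label{thm:main}
Let $\mu$ be any Borel probability measure on $[0,1]^d$. Let $n\ge1$, $C\ge2$, $0<4\gamma\le M\le V$ and $S=CV/\gamma$. The following hold with constants that depend only on $d$.
\begin{itemize}
\item[(a)] For $d\ge2$, \ $\cE_n^0\asymp R(S,n)+A^0_n$. This order is attained by $\hat h_{\rm NN}$.
\item[(b)] For $d\ge3$, \ $\cE_n\asymp\cD_n\asymp R^*(S,n)+A_n$. These orders are attained by $\hat L_n$ and by its near-minimizers over $\G$.
\item[(c)] For $d=2$, writing $R^*=R^*(S,n)$ and reading $0\ln(2/0)$ as $0$,
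\[
c\,(R^*+A_n)\le\cE_n\le2\cD_n\le K\big(R^*\ln(2/R^*)+A_n\big).
\]
\end{itemize}
\end{theorem}
\begin{proof}
Part (a) combines Theorems~\ref{thm:lower} and~\ref{thm:nn}. The other lower bounds follow from Theorem~\ref{thm:lower} and \eqref{eq:order}. By Lemma~\ref{lem:basic}, the $i$-th term of the series in Theorem~\ref{thm:uc} is at most
\[
\min\big\{6\cdot2^{-i(1-2/d)}R^*(S,n),\ 2^{-i}\big\}.
\]
Summing over $i$ gives the upper bounds in (b) and (c).
\end{proof}

The lower bounds hold for learners that know $\mu$ and may return any classifier. So for noiseless labels and non-atomic $\mu$, no amount of unlabelled data improves the worst-case risk of the nearest neighbour rule by more than a constant factor.

\subsection{Learnability}

Let $\mathcal H^{d-1}$ denote the $(d-1)$-dimensional Hausdorff measure.

\begin{theorem}\label{thm:criterion}
For every $d\ge2$ and every $\mu$, the following are equivalent:
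\begin{itemize}
\item[(i)] $\cE^0_n\to0$; \qquad (ii) $\cE_n\to0$; \qquad (iii) $\cD_n\to0$;
\item[(iv)] $\mu_c(A)=0$ for every Borel set $A$ with $\mathcal H^{d-1}(A)<\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
By \eqref{eq:order}, (iii) implies (ii), which implies (i). Suppose that (iv) fails for a set $A$. Then there is $T$ such that $\Gamma(T,r)\ge\mu_c(A)>0$ for all $r$. By Lemma~\ref{lem:basic}(a), $R(S,n)\ge\mu_c(A)/(1+2T/S)$ for all $n$. So (i) fails, by Theorem~\ref{thm:lower}.

Now assume (iv), and fix $\lambda>0$. Let $D_r$ be the union of the open balls, for the maximum norm, whose radius $\rho$ is at most $2r$ and whose $\mu_c$-mass exceeds $\lambda\rho^{d-1}$. By the $5r$-covering lemma, $D_r$ is covered by balls of radii $\rho_i\le10r$ with $\sum_i\rho_i^{d-1}\le5^{d-1}/\lambda$. So $\bigcap_rD_r$ has finite $\mathcal H^{d-1}$ measure, and $\mu_c(D_r)\to0$ as $r\to0$.

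A set of diameter $\delta\le r$ that is not contained in $D_r$ has $\mu_c$-mass at most $\lambda(2\delta)^{d-1}$. Hence $\Gamma(T,r)\le\mu_c(D_r)+2^{d-1}\lambda T$. Since $\lambda$ is arbitrary, $\Gamma(T,r)\to0$ as $r\to0$, for every $T$. Therefore $R(T,N)\to0$ as $N\to\infty$. The $j$-th term in the definition of $R^*$ is at most $2^{-j}$, so $R^*(S,n)\to0$ as well. Finally $A_n\to0$ by dominated convergence, and Theorem~\ref{thm:main} gives (iii).
\end{proof}

\begin{remark}\label{rem:bv}
If $\mu$ has no atoms and satisfies (iv), the Lipschitz requirement in the definition of $\G_0$ can be dropped. The non-Lebesgue points of a $BV$ function form a set that is $\sigma$-finite for $\mathcal H^{d-1}$ \cite[Theorem~3.78]{AFP00}, so the function is defined $\mu$-almost everywhere. Reflecting it across the faces of $\X$ and mollifying gives members of $\G_0$ that converge to it $\mu$-almost everywhere.
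\end{remark}

\subsection{Dependency on the Number of Classes}

Let $n^0(\epsilon)$ and $n(\epsilon)$ be the least sample sizes for which $\cE^0_n\le\epsilon$ and $\cE_n\le\epsilon$, respectively. Say that $\mu$ is \emph{$s$-regular} if, for some $a\ge1$, every ball of radius $\rho\le1$ centred in its support has mass between $\rho^s/a$ and $a\rho^s$. Examples are densities bounded above and below, with $s=d$, and the natural measures on self-similar Cantor sets, with any $s\in(0,d)$. If $0<s\le d-1$, learning is impossible by Theorem~\ref{thm:criterion}.

\begin{corollary}\label{cor:regular}
Let $0<\epsilon\le c$.
\begin{itemize}
\item[(a)] For every non-atomic $\mu$, \ $n^0(\epsilon)\ge c\,(CV/\gamma\epsilon)^d$.
\item[(b)] Let $\mu$ be $s$-regular with $d-1<s\le d$, and let the constants depend also on $s$ and $a$. Then
\[
n^0(\epsilon)\asymp\Big(\frac{CV}{\gamma\epsilon}\Big)^{\frac{s}{s-d+1}}
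\qquad\text{and, unless }s=d=2,\qquad
n(\epsilon)\asymp\Big(\frac{CV}{\gamma\epsilon}\Big)^{\frac{s}{s-d+1}}\ln\frac1\epsilon .
\]
\end{itemize}
\end{corollary}
\begin{proof}
Suppose that $\mu$ has no atoms and that, for each $r\le1$, its support is partitioned into at most $Kr^{-s}$ sets of diameter at most $r$. Keeping the $\lfloor T/r^{d-1}\rfloor$ heaviest ones shows that $\Gamma(T,r)\ge c\min\{1,Tr^{s-d+1}\}$ for $T\ge2$. Such partitions always exist with $s=d$. Hence $R(S,n)\ge c\min\{1,Sn^{-1/d}\}$, which proves (a).

If $\mu$ is $s$-regular, the partitions exist with exponent $s$. The reverse bound on $\Gamma$ also holds, because $\mu(A)\le K(\diam A)^s$. With $\alpha=(s-d+1)/s$, it follows that
\[
R(T,N)\asymp\min\{1,TN^{-\alpha}\},\qquad
R^*(S,N)\asymp\sup_{j\ge0}\min\Big\{2^{-j},\ S\Big(\frac{j+1}N\Big)^\alpha\Big\}.
\]
The first formula gives $n^0(\epsilon)$. The second shows that $R^*(S,4^{-i}n)\le K4^{i\alpha}R^*(S,n)$. Unless $s=d=2$ we have $\alpha<1/2$, so Theorems~\ref{thm:lower} and~\ref{thm:uc} give $\cE_n\asymp R^*(S,n)$. Finally, for $\epsilon'<1$, the last supremum is at most $\epsilon'$ exactly when $N\ge(S/\epsilon')^{1/\alpha}\lceil\log_2(1/\epsilon')\rceil$.
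\end{proof}

\section{Conclusions}\label{sec:conc}

For classifiers of bounded variation, one geometric quantity governs the sample complexity: the mass that the distribution can place on a set of given $(d-1)$-dimensional content. The number of classes, the variation and the margin act only through $CV/\gamma$. With noiseless labels, the uniform distribution is the easiest non-atomic one, up to constants. The exponent of $C$ increases from $d$ to infinity as the dimension of the data decreases from $d$ to $d-1$.

Two gaps remain, both for arbitrary labels. In the plane, the explicit bounds of Theorem~\ref{thm:main} differ by a logarithm. Appendix~\ref{app:plane} shows that $\hat L_n$ is nevertheless an optimal estimator there. We expect a closed formula to take a different form, since the related minimax matching problem also behaves differently for $d=2$ \cite{LS89} and for $d\ge3$ \cite{SY91}. Secondly, $\hat L_n$ uses $\mu$. Appendix~\ref{app:unknown} removes this requirement for non-atomic $\mu$, at the price of a factor $\ln n$ in the sample size. We have not determined the smallest possible price.

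\appendix

\section{Unknown marginal distribution}\label{app:unknown}

Assume that $\mu$ has no atoms. The points $U_i=\min H^{-1}(\{X_i\})$ can then be computed from the sample alone, and they are almost surely distinct. Let $\kappa=\lceil K_0\ln(2n)\rceil$, where $K_0$ is an absolute constant fixed below. Cut $[0,1]$ into a family $\I$ of intervals that each contain between $\kappa$ and $2\kappa$ of the $U_i$, using a single interval if $n<\kappa$. With $I(i)$ the interval containing $U_i$, put
\[
\tilde L_n(g)=\frac1n\sum_{i=1}^n\frac1{|I(i)|}\int_{I(i)}\phi_\gamma\big(f_g(H(t),Y_i)\big)\,dt .
\]
This is a vicinal risk in the sense of \cite{CWBV00}. It uses neither $\mu$ nor $V$.

\begin{theorem}\label{thm:unknown}
Let $N=n/\ln(2n)$. For every $P$ whose marginal has no atoms,
\[
\E\sup_{g\in\G}|\tilde L_n(g)-L_\gamma(g)|\le K\sum_{i\ge0}2^{-i}R(S,4^{-i}N).
\]
For $d\ge3$, the right-hand side is at most $KR(S,N)$. For every $d\ge2$, it tends to zero under condition (iv) of Theorem~\ref{thm:criterion}.
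\end{theorem}
\begin{proof}
By Lemma~\ref{lem:basic}(c), $R(S,N)\ge N^{-1/2}$. So bounded values of $n$ are trivial and we may assume that $n\ge\kappa$. For the same reason we may discard an event of probability $1/n$.

In this proof, $P$ and $P_n$ denote the law of $(U,Y)$ and its empirical version. The sets $J\times\{k\}$, with $J$ an interval and $k\in\Y$, form a class of VC dimension $2$, and so do the sets $J\times\Y$. The relative deviation inequalities of Vapnik and Chervonenkis \cite[Section~5.1]{BBL05} therefore give an absolute constant $K_1\ge1$ such that, with probability at least $1-1/n$, all these sets $A$ satisfy
\begin{equation}\label{eq:vc}
|P_n(A)-P(A)|\le K_1\big(\sqrt{P(A)/N}+1/N\big).
\end{equation}
Assume this, and take $K_0=4(K_1^2+K_1)$. Then, for $I\in\I$, the masses $\nu(I)$ and $P_n(I\times\Y)$ are within a factor $2$ of each other. In particular $1/N\le\nu(I)\le K/N$.

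On $I\in\I$, define $\hat\eta_k=P_n(I\times\{k\})/\nu(I)$, which is at most $2$, and let $w=\hat\eta-\eta$. Then
\[
L_\gamma(g)-\tilde L_n(g)=\sum_{I\in\I}\int_I\langle\bar v_I-v,\hat\eta\rangle\,d\nu+\int_0^1\langle v,w\rangle\,d\nu .
\]
By \eqref{eq:oscR}, the first sum is at most $KR(S,N)$ in absolute value.

Any interval $J$ consists of a possibly empty union of consecutive members of $\I$, and of a remainder of mass at most $\min\{\nu(J),K/N\}$. If the union is non-empty, then $\nu(J)\ge1/N$ and \eqref{eq:vc} applies to it. In all cases, $\|\int_Jw\,d\nu\|_\infty\le K\sqrt{\nu(J)/N}$. So the first term in Lemma~\ref{lem:decomp} is at most $KN^{-1/2}$, and every $i$-large node has mass at most $K4^i/N$. By \eqref{eq:oscR} and Lemma~\ref{lem:basic}(b), $\Osc(\I_i)\le KR(S,4^{-i}N)$. Lemma~\ref{lem:decomp} now gives the inequality. The last two claims follow from Lemma~\ref{lem:basic}(b) and from dominated convergence.
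\end{proof}

\section{Optimality in the plane and Rademacher complexity}\label{app:plane}

A comparison with a Rademacher complexity shows that $\hat L_n$ is optimal without computing its error.

\begin{theorem}\label{thm:plane}
For every $d\ge2$, every $\mu$ and every $P$ with marginal $\mu$,
\[
\E\sup_{g\in\G}|\hat L_n(g)-L_\gamma(g)|\le K\cD_n .
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:basic}(c), Theorem~\ref{thm:lower} and \eqref{eq:order}, we have $n^{-1/2}\le R(S,n)+A_n\le K\cD_n$. So we may assume that $n\ge2$ and, as in Theorem~\ref{thm:uc}, that the $W_b$ are independent. On $I_b$, write $w=(\E W_b-\eta)+(W_b-\E W_b)$.

1) The first part is bounded by $1$ and has mean zero on each block. It therefore contributes at most $\sum_b\inf_z\int_{I_b}\|v-z\|_1\,d\nu$. The blocks contained in $[0,1]$ give at most $KR(S,n)$, by \eqref{eq:oscR}. At most one block has the point $1$ in its interior, and it gives at most $1/n$. A block whose mass is carried by a single $J_x$ gives $0$. The remaining blocks have total mass at most $\sum_x\min\{p_x,2/n\}\le2A_n$. So the first part contributes at most $K\cD_n$.

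2) Let $a_{b,k}(g)=n\int_{I_b}v_k\,d\nu$, and let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. For $y,y'\in\Y^n$, put
\[
\mathfrak R(y)=\E\sup_{g}\Big|\frac1n\sum_b\sigma_ba_{b,y_b}(g)\Big|,\qquad
\mathfrak R(y,y')=\E\sup_{g}\Big|\frac1n\sum_b\sigma_b\big(a_{b,y_b}(g)-a_{b,y'_b}(g)\big)\Big| .
\]
By symmetrization and the contraction principle, the second part contributes at most $6\max_y\mathfrak R(y)$.

We claim that $\mathfrak R(y,y')\le8\cD_n$. When $U\in I_b$, let $Y=y_b$ if $\sigma_b=1$ and $Y=y_b'$ otherwise. This defines a random law of $(X,Y)$ with marginal $\mu$. Reversing the signs of all the blocks missed by the sample leaves the sample unchanged. By the triangle inequality, the average error of any estimator is therefore at least
\[
\frac12\,\E\sup_g\Big|\frac1n\sum_{b\text{ missed}}\sigma_b\big(a_{b,y_b}(g)-a_{b,y'_b}(g)\big)\Big| .
\]
The set of missed blocks is independent of the signs, and each block belongs to it with probability $(1-1/n)^n\ge1/4$. Jensen's inequality proves the claim.

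Finally, write
\[
a_{b,y_b}=\frac1C\sum_k(a_{b,y_b}-a_{b,k})+\frac1C\sum_ka_{b,k}.
\]
By the claim, the first sum contributes at most $8\cD_n$ to $\mathfrak R(y)$. For the second, let $\psi=C^{-1}\sum_ku^g_k$. By \eqref{eq:u}, the function $g'=(2\gamma\psi,0,\dots,0)$ belongs to $\G$, and $u^{g'}_1-u^{g'}_2=\psi$. So the second sum equals $a_{b,1}(g')-a_{b,2}(g')$, and it also contributes at most $8\cD_n$. Hence $\mathfrak R(y)\le16\cD_n$.
\end{proof}

\end{document}
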